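# An Exponential Lower Bound for Local Calculi of Possibilistic Logic Programming with Fuzzy Unification

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the price of completing Alsinet and Godo's calculus for possibilistic logic programming with fuzzy unification, over real domains. We allow unrestricted propositional reasoning, any sound inference involving at most $k$ sorts, and any auxiliary fuzzy sets with piecewise analytic membership functions. A derivation is charged only for the monotone pieces of its fuzzy sets. In this setting, (i) we construct satisfiable, non-recursive programs of $7n+1$ clauses which entail a goal with degree 1, while a derivation with $S$ pieces reaches degree at most $S^2 2^{-\lfloor n/(k+1)\rfloor}$; (ii) we obtain a similar bound for programs of $O(n^3)$ clauses written with three fixed membership functions; and (iii) we show that $O(m)\,2^{O(m/k)}$ pieces suffice when $k\ge 8$, for all satisfiable trapezoidal programs of $m$ clauses with at most two premises each. Thus the exponent in (i) is optimal up to a constant factor. No complexity-theoretic assumption is used.

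## 1 INTRODUCTION

Logic programming languages for vague and uncertain knowledge need some way of matching propositions that are related but not identical. In the possibilistic Gödel logic PGL of [Alsinet and Godo, 2000], propositional variables denote fuzzy sets, and variables of the same *sort* describe the same unknown magnitude. When these meanings are ignored, a weighted modus ponens is complete for Horn clauses. To exploit them, Alsinet and Godo add three rules: semantical unification (SU), intersection (IN) and resolving uncertainty (UN). The extended calculus is complete for a restricted class of programs.

It is natural to try to remove the restriction by adding further rules of the same kind. Each of SU, IN and UN looks at a single sort and concludes something about a fuzzy set which need not occur in the program. A stronger calculus might look at several sorts at a time, and might use splines or bell-shaped sets as well as trapezoids.

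Our first aim is to show that every such calculus is either incomplete or exponentially expensive. If an inference may use the meanings of at most $k$ sorts, then some programs of $m$ clauses require auxiliary fuzzy sets with $2^{\Omega(m/k)}$ monotone analytic pieces in total. This holds even if one only wants degree $0.01$ for a goal whose true degree is 1. The programs are very plain. They are satisfiable and non-recursive, all their weights are 1, and all their fuzzy sets are increasing linear ramps.

Our second aim is to show that this trade-off is the right one. For $k\ge8$ we prove an upper bound with the same exponent, up to a constant factor, for satisfiable trapezoidal programs with at most two premises per rule. Recursion and arbitrary weights are allowed there. On this class, polynomially many pieces suffice exactly when a single inference may involve $\Omega(m/\log m)$ sorts.

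Section 2 recalls the semantics and Section 3 defines the calculi. Section 4 proves the lower bound and Section 5 the upper bound. Section 6 compares the results with earlier work.

## 2 POSSIBILISTIC SEMANTICS OVER REAL DOMAINS

Formulas are those of Gödel logic G. A *free interpretation* gives each propositional variable an arbitrary value in $[0,1]$. Conjunction is min, disjunction is max, and $\neg\varphi$ is $\varphi\to\bar0$. The value of $\varphi\to\psi$ is 1 if $I(\varphi)\le I(\psi)$, and $I(\psi)$ otherwise. We use the strong completeness of G [Hájek, 1998]: a theory proves $\varphi$ iff every free interpretation giving value 1 to the theory gives value 1 to $\varphi$.

The domain of each sort is a copy of $\mathbb R$, and we identify a sort with its unknown $x$. A variable $p$ of sort $x$ is given by a membership function $\mu_p:\mathbb R\to[0,1]$. A *contextual interpretation* assigns real numbers to the unknowns and puts $I(p)=\mu_p(x)$.

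For a non-constant affine function $\lambda$, the *ramp* $\langle\lambda(x)\rangle$ is the variable of sort $x$ with membership function $\min(1,\max(0,\lambda))$. A *trapezoid* is a ramp, or a normalized minimum of an increasing and a decreasing ramp.

A possibilistic model is a map $\pi$ from interpretations to $[0,1]$ which attains the value 1. It satisfies a weighted formula $(\varphi,\alpha)$ iff
$$\pi(I)\le\max(1-\alpha,I(\varphi))\quad\text{for all } I.$$
Models over free interpretations define *free entailment*. Models over contextual interpretations define *contextual entailment*, written $\models$. These are the notions of Sections 3 and 5 of [Alsinet and Godo, 2000], respectively.

A *clause* is a weighted formula $(p_1\wedge\dots\wedge p_r\to p,\alpha)$ with $r\ge0$, and a *program* is a finite set of clauses. A program is *satisfiable* if it has a contextual model. It is *non-recursive* if its sorts can be ordered so that the head of each rule comes after its body. The degree $\|q\|_P$ is the greatest $\alpha$ with $P\models(q,\alpha)$.

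**Definition 1 (Level)** *For $t\in(0,1]$, the pair $(I,t)$ verifies $(\varphi,\alpha)$ if $t\le\max(1-\alpha,I(\varphi))$. We call $t$ the level.*

For a clause this says that
$$t\le1-\alpha\quad\text{or}\quad\min(t,I(p_1),\dots,I(p_r))\le I(p).\tag{1}$$

**Proposition 1** *In either semantics, suppose that some pair $(I^*,1)$ verifies $\Gamma$. Then $\Gamma$ entails $(\varphi,\alpha)$ iff every pair verifying $\Gamma$ verifies $(\varphi,\alpha)$.*

*Proof:* A model $\pi$ satisfies a weighted formula iff all pairs $(I,\pi(I))$ with $\pi(I)>0$ verify it. This gives sufficiency. Conversely, let $(I,t)$ verify $\Gamma$. The least distribution with $\pi(I^*)=1$ and $\pi(I)\ge t$ is a model of $\Gamma$. It therefore satisfies $(\varphi,\alpha)$, and so $(I,t)$ verifies $(\varphi,\alpha)$. □

## 3 LOCAL CALCULI

We describe inferences by what they may inspect, so that the lower bound does not depend on a particular list of rules.

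**Definition 2 (Local derivation)** *The only anchor of a clause is the sort of its head. The anchors of any other weighted formula are all the sorts occurring in it. A $k$-local derivation from $P$ is a finite sequence of weighted formulas, each of which*

1. *belongs to $P$; or*
2. *is freely entailed by earlier lines (a free step); or*
3. *is contextually entailed by a possibly empty set of earlier lines, where these lines and the conclusion have at most $k$ anchors altogether (a local step).*

*The lines may contain variables that do not occur in $P$.*

The axioms of PGL, weakening and generalized modus ponens are free steps. The rules SU, IN and UN are 1-local. Every sound rule that derives a clause from at most $k-1$ clauses is $k$-local, however long their bodies are.

**Example 1** *Let $P$ consist of $(\langle x\rangle,1)$ and $(\langle x-\frac14\rangle\to\langle y\rangle,1)$, and let $q=\langle y+\frac14\rangle$. At each level $t>\frac14$ the program forces $x\ge t$ and $y\ge t-\frac14$. Hence $(q,\frac34)$ follows in one 2-local step. Modus ponens gains nothing from the rule, since its body is entailed only with degree 0.*

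**Definition 3 (Cost)** *A piece of a membership function is an open interval on which it is real-analytic and either is constant or has nowhere vanishing derivative. Its number of pieces is the least number of disjoint pieces covering all but finitely many points of $\mathbb R$, or infinity if there is no such cover. The cost of a derivation from $P$ is the total number of pieces of the distinct variables occurring in $P$ or in the derivation.*

A ramp has three pieces and a trapezoid at most five. Truncated Gaussians, S-functions and their powers also have a bounded number. Neither the number of lines nor their length is charged. If all variables are trapezoids, a lower bound on cost gives a lower bound on the number of distinct variables, and hence on the size of the derivation.

## 4 A LOWER BOUND ON THE COST OF DERIVATIONS

Our programs extract $n$ bits from the level $t$. They then pass a value along $2n$ sorts, adding the $i$-th of $n$ small increments in the first half if bit $i$ is 1, and in the second half if it is 0. The goal says that all increments have been added.

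The first and last values differ by a constant, so the sorts effectively form a cycle. The difference between two distant sorts on this cycle takes exponentially many values as $t$ varies, and a cheap derivation can record only a few of them. At a level where none is recorded, we introduce a small error that no local step can locate.

### 4.1 THE PROGRAMS

For an increasing affine expression $e$ in one unknown, put
$$R(e)=\langle \tfrac14+e/4096\rangle .$$
We abbreviate the clause $(R(e_1)\wedge R(e_2)\to R(e),1)$ by $e\Leftarrow e_1,e_2$, and similarly with one premise. Two properties follow from (1).

**(R1)** If $e\ge\min(e_1,e_2)$, the rule is verified at every level.

**(R2)** If the rule is verified at level $t$, and $\min(e_1,e_2)\ge v$ where $0<\frac14+v/4096\le t$, then $e\ge v$. The condition on $v$ holds whenever $t>\frac12$ and $|v|<1024$.

Fix $n\ge1$. For $1\le i\le n$ let
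$$\delta_i=\delta_{n+i}=2^{-2n-3-i},\qquad h_i=2^{-i-2},$$
and let $\Delta=\delta_1+\dots+\delta_n<2^{-2n-3}$.

**Definition 4 (The program $P_n$)** *The sorts are $c_1,\dots,c_{2n}$ and $z_0,\dots,z_{2n}$. Put $p_0=\langle(z_0+1)/2\rangle$. The program has the two facts*
$$(p_0,1),\qquad(\langle z_{2n}-\Delta+\tfrac12\rangle,1),$$
*the two rules*
$$c_1\Leftarrow\tfrac32z_0-\tfrac14,\qquad c_{n+1}\Leftarrow\tfrac12z_0+\tfrac14,$$
*for $1\le i<n$ the three rules*
$$c_{i+1}\Leftarrow c_i-h_i,\qquad c_{i+1}\Leftarrow c_{n+i}-h_i,$$
$$c_{n+i+1}\Leftarrow c_i+h_i,\ c_{n+i}+h_i,$$
*and for $1\le j\le2n$ the two rules*
$$z_j\Leftarrow z_{j-1},\qquad\qquad z_j\Leftarrow z_{j-1}+\delta_j,\ c_j+2\Delta.$$
*The goal is $q=\langle(z_{2n}-\Delta+1)/2\rangle$.*

This is a non-recursive program of $7n+1$ clauses, with parameters of $O(n)$ bits. Let $I^*$ give every unknown the value $10^4$. Then $(I^*,1)$ verifies $P_n$.

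For $s\in[0,1]$ define
$$u_1=s/2-\tfrac14,\qquad u_{i+1}=|u_i|-h_i,$$
$$C_i=s+u_i,\qquad C_{n+i}=s-u_i,$$
$$Z_0=s,\qquad Z_j=\max\bigl(Z_{j-1},\min(Z_{j-1}+\delta_j,\,C_j+2\Delta)\bigr).$$
Let $I_s$ be the contextual interpretation with $c_j=C_j$ and $z_j=Z_j$, and with any other unknown equal to 0.

**Proposition 2** *The pair $(I_s,(1+s)/2)$ verifies $P_n$, and $\|q\|_{P_n}=1$.*

*Proof:* For $i<n$ we have
$$C_{i+1}=\max(C_i,C_{n+i})-h_i,\qquad C_{n+i+1}=\min(C_i,C_{n+i})+h_i.$$
So in $I_s$ every unknown of $P_n$ other than $z_0$ equals the maximum, over its rules, of the minimum of their body expressions. The rules are verified by (R1). Both facts are verified once we know that $Z_{2n}\ge s+\Delta$.

Now $Z_{j-1}\le Z_j\le Z_{j-1}+\delta_j\le s+2\Delta$. Hence $Z_j=Z_{j-1}+\delta_j$ whenever $C_j\ge s$. For each $i$, at least one of $C_i,C_{n+i}$ is at least $s$. Therefore $Z_{2n}\ge s+\Delta$.

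Next let $(I,t)$ be any contextual pair verifying $P_n$. By Proposition 1, it suffices to show that $z_{2n}-\Delta\ge2t-1$.

If $t\le\frac12$, the second fact gives $z_{2n}-\Delta\ge t-\frac12\ge2t-1$.

If $t>\frac12$, put $s=2t-1$. The first fact gives $z_0\ge s$. All body expressions have absolute value at most 2 in $I_s$. By (R2) and induction along the rules, every unknown of $P_n$ is at least as large in $I$ as in $I_s$. Thus $z_{2n}\ge s+\Delta$. □

### 4.2 COINCIDENCES BETWEEN FUZZY SETS

Let $s$ be uniformly distributed on $(0,1)$, and let $b_i$ be 1 if $u_i>0$ and 0 otherwise. The sign and the absolute value of a symmetric uniform variable are independent. By induction, $u_i$ is uniform on $(-2^{-i-1},2^{-i-1})$ and $b_1,\dots,b_n$ are independent fair bits.

Call $s$ *regular* if $|u_i|>2\Delta$ for all $i$. The other values of $s$ have measure at most $\sum_i2^{i+2}\Delta<2^{-n}$. Put $b_{n+i}=1-b_i$. If $s$ is regular and $b_j=0$, then $C_j+2\Delta<s$. Thus, for regular $s$,
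$$Z_j=s+E_j,\qquad E_j=\sum_{l\le j}b_l\delta_l,\qquad E_{2n}=\Delta.\tag{2}$$
Near a regular $s$ the $E_j$ are constant, and each $C_j$ has the form
$$\rho s+\eta,\qquad\rho\in\{\tfrac12,\tfrac32\},\quad\eta\in2^{-n-1}\mathbb Z.\tag{3}$$

Give the sort $z_j$ the *position* $j$, and give every sort $c_j$ position 0. A variable inherits the position of its sort. The *distance* between positions $j\le j'$ is $\min(j'-j,\,2n-j'+j)$.

Fix a finite set $V$ of variables, containing those of $P_n$ and $q$, with $S$ pieces in total. Call a regular $s$ *generic* if:

- in $I_s$, the unknown of each variable of $V$ with a sort of $P_n$ lies inside one of that variable's pieces; and
- any two variables of $V$ with equal values in $I_s$ have equal values in $I_{s'}$ for all $s'$ near $s$.

Only countably many regular $s$ fail to be generic. The first condition excludes finitely many, by (2) and (3). For the second, two analytic functions that agree at $s$ either agree near $s$ or have $s$ as an isolated point of agreement.

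At a generic $s$, call a variable *moving* if its sort belongs to $P_n$ and its piece is non-constant. The value of a moving variable has non-zero derivative in $s$, while the other values are locally constant. So a moving variable does not have value 0 or 1, and does not share its value with a non-moving variable.

**Proposition 3** *Let $1\le d\le n$. Outside a set of measure at most $S^22^{-d}$, every $s\in(0,1)$ is generic and has the following property: any two moving variables with equal values in $I_s$ are at distance less than $d$.*

*Proof:* Fix non-constant pieces $K$ of $p$ and $K'$ of $p'$, where the sorts $x,x'$ of $p,p'$ are at distance at least $d$. The function
$$H=(\mu_{p'}|_{K'})^{-1}\circ\mu_p|_K$$
is analytic on its domain, which is an open interval or is empty.

Suppose that at a generic $s$ these two pieces are used and give equal values. Then $x'=H(x)$ in $I_{s'}$ for all $s'$ near $s$. By (2) and (3), $x'$ is also an affine function of $x$ there. By the identity theorem, $H$ equals this affine function on its whole domain. Consequently *the affine function is the same for all such $s$*. We show that it determines at least $d$ specified bits.

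**Case** $x=z_j$ and $x'=z_{j'}$ with $j<j'$. The function is translation by $E_{j'}-E_j$. Let $D$ be the set of $i\le n$ such that exactly one of $i,n+i$ lies in $(j,j']$. Its size is the distance between $j$ and $j'$. Indices outside $D$ contribute a constant to $E_{j'}-E_j$. Each $i\in D$ contributes $b_i\delta_i$ or $(1-b_i)\delta_i$. As the $\delta_i$ are distinct powers of two, the translation determines $b_i$ for every $i\in D$.

**Case** $x=z_j$ and $x'=c_l$. The function is $x\mapsto\rho x+\eta-\rho E_j$. Since $\eta\in2^{-n-1}\mathbb Z$ and $0\le\rho E_j<2^{-n-1}$, it determines $E_j=E_j-E_0$. The first case now applies to the positions 0 and $j$.

Up to symmetry these are the only cases. So each pair of pieces excludes a set of measure at most $2^{-d}$. The total excluded measure is at most $2^{-n}+\binom S2 2^{-d}\le S^22^{-d}$. □

### 4.3 A LOCALLY CONSISTENT INTERPRETATION

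Assume $1\le d\le n/2$. Fix $s$ as in Proposition 3 and put $t=(1+s)/2$. Adjoin the constants 0 and 1 to $V$ as non-moving members, and divide $V$ into *classes* according to the values in $I_s$. A class consists entirely of moving or entirely of non-moving members.

For $1\le g\le2n$, obtain $I^g$ from $I_s$ by subtracting $\varepsilon>0$ from each of $z_g,\dots,z_{2n}$. We call $g$ the *cut*. By (2), for small $\varepsilon$,
$$I^g(p)=\begin{cases}I_{s-\varepsilon}(p)&\text{if $p$ has position at least $g$,}\\ I_s(p)&\text{otherwise.}\end{cases}\tag{4}$$
We choose $\varepsilon$ so small that, in passing from $I_s$ to $I_{s-\varepsilon}$:

- the members of each class remain equal;
- the non-moving members are unchanged; and
- every value changes by less than half the least gap between classes.

We also require $\varepsilon\le s/2$, and $\varepsilon\le s-C_j-2\Delta$ for every $j$ with $b_j=0$.

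**Proposition 4** *The pair $(I^g,t)$ verifies every clause of $P_n$, except possibly the two rules with head sort $z_g$.*

*Proof:* By Proposition 2, only the second fact and the rules for $z_j$ with $j>g$ need checking. The fact is verified because $s-\varepsilon+\frac12\ge t$.

For $j>g$, both $z_{j-1}$ and $z_j$ have been lowered, so $z_j=z_{j-1}+b_j\delta_j$ still holds. By (R1) this verifies the first rule, and also the second if $b_j=1$. If $b_j=0$, the second rule is verified because $z_j\ge s-\varepsilon\ge C_j+2\Delta$. □

We now combine the interpretations $I^g$ into a single free interpretation. Say that a moving class *wraps* if two of its positions differ, as integers, by more than $n$.

In a moving class that does not wrap, any two positions differ by less than $d$. A class that wraps has positions $j<d$ and $j'>2n-d$, and has none in $[d,2n-d]$. Indeed, since $n\ge2d$, a position in $[d,n]$ is at distance at least $d$ from $j'$, and one in $[n,2n-d]$ is at distance at least $d$ from $j$.

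Define the free interpretation $J$ on $V$ by
$$J(p)=\begin{cases}I^n(p)&\text{if the class of $p$ wraps,}\\ I_s(p)&\text{otherwise.}\end{cases}$$
The variables $p_0$ and $q$ are moving, have value $t$ in $I_s$, and have positions 0 and $2n$. Their class wraps, so
$$J(p_0)=t,\qquad J(q)=t-\varepsilon/2<t.\tag{5}$$

A cut $g$ *avoids* a set of sorts if $d\le g\le2n-d$ and $|g-j|\ge d$ for every position $j$ of a sort in the set.

**Proposition 5** *If $g$ avoids the anchors of a weighted formula over $V$, then $(J,t)$ verifies that formula iff $(I^g,t)$ does.*

*Proof:* Let $p$ be a variable whose sort is an anchor, and let $p'\in V$ be arbitrary. We claim that $J$ and $I^g$ order $p$ and $p'$ in the same way, including equality.

If $p,p'$ lie in different classes, or in the same non-moving class, this follows from the choice of $\varepsilon$. If they lie in a class that wraps, then $J=I^n=I^g$ on that class, because it has no position in $[d,2n-d]$. Otherwise all positions of their class differ from that of $p$ by less than $d$. They therefore lie on one side of the cut, and by (4) the two variables are equal in both interpretations. This proves the claim.

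In both interpretations $p_0$ has value $t$. For a clause, condition (1) at level $t$ depends only on how the head compares with $p_0$ and with each body variable. For any other formula, the value is 0, 1 or the value of one of its variables, and which one is determined by the ordering of these values. All its sorts are anchors, so the claim covers every comparison needed. □

**Theorem 1 (Lower bound)** *Let $n,k\ge1$. Although $\|q\|_{P_n}=1$, every $k$-local derivation of $(q,\alpha)$ from $P_n$ of cost $S$ satisfies*
$$\alpha\le S^2\,2^{-\lfloor n/(k+1)\rfloor}.$$

*Proof:* Put $d=\lfloor n/(k+1)\rfloor$ and suppose $\alpha>S^22^{-d}$. Then $1\le d\le n/2$. Let $V$ consist of the variables of $P_n$ and of the derivation. Proposition 3 provides a suitable $s$ in $(1-\alpha,1)$. Construct $t$, $I^g$ and $J$ as above.

Every set of at most $k$ sorts is avoided by some cut. There are $2n-2d+1$ candidates, and the sorts exclude at most $k(2d-1)\le2n-2d$ of them.

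By soundness, $(I^*,1)$ verifies every line, so Proposition 1 applies to every step. We show by induction that $(J,t)$ verifies every line.

**Case** of a clause of $P_n$. Choose $g$ avoiding its anchor. The head sort is then not $z_g$, and Propositions 4 and 5 apply.

**Case** of a free step. Apply Proposition 1 to the free interpretation $J$.

**Case** of a local step. Choose $g$ avoiding all anchors of the step. By Proposition 5, $(I^g,t)$ verifies the premises. Since $I^g$ is contextual, this pair verifies the conclusion. By Proposition 5 again, so does $(J,t)$.

Thus $(J,t)$ verifies $(q,\alpha)$. But $t>s>1-\alpha$, and $J(q)<t$ by (5), a contradiction. □

The theorem must count pieces rather than variables. In $I_s$, each unknown $x$ of $P_n$ has a continuous, strictly increasing, piecewise linear value $X(s)$. Take a variable $r_x$ such that, for $t>\frac12$, we have $\mu_{r_x}(x)\ge t$ iff $x\ge X(2t-1)$. The induction in Proposition 2 is then a 3-local derivation of the facts $(r_x,\frac12)$, followed by $(q,1)$. It uses only $4n+1$ new variables, but by Theorem 1 they have exponentially many pieces.

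### 4.4 A FIXED VOCABULARY

The ramps of $P_n$ are specified with increasing precision. This is not the source of the difficulty.

**Theorem 2** *There are satisfiable, non-recursive programs $P'_n$ of $O(n^3)$ clauses, each with weight 1 and at most two premises, and goals $q'$ with $\|q'\|_{P'_n}\ge\frac12$, which use only the three membership functions*
$$R(x),\qquad R(2x),\qquad R(3x+6).$$
*Every $k$-local derivation of $(q',\alpha)$ from $P'_n$ of cost $S$ satisfies $\alpha\le(S+3)^2\,2^{-\lfloor n/(k+1)\rfloor}$.*

*Proof:* A *move* from a sort $x$ to a fresh sort $y$ is one of the rules
$$y\Leftarrow2x,\qquad 2y\Leftarrow x,\qquad y\Leftarrow3x+6,\qquad 3y+6\Leftarrow x.$$
By (R2), at levels above $\frac12$ a move applies the corresponding affine map to a lower bound, provided the argument and the result have absolute value below 1024.

The sequence $x,\ 3x+6,\ 6x+12,\ 2x+2,\ x+1$ adds 1, and its reverse subtracts 1. Subtracting 1 twice and applying $3x+6$ multiplies by 3, and the reverse divides by 3. So adding $\pm1$, and multiplying or dividing by 2 or 3, each take $O(1)$ moves. They stay in range when the argument and the result have absolute value at most 100.

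For $j\ge0$, choose $a\ge0$ with $r_j=3^a/2^j\in(\frac13,1]$. To add $\pm r_j$, we multiply by $1/r_j$, add $\pm1$, and undo the multiplication. In multiplying, we divide by 3 when the partial product is at least 1 and a division remains, and we double otherwise. The partial products stay in $[\frac13,3]$, and $O(j)$ moves are used.

Let $c\in[-1,1]$ have reduced denominator $2^j$ with $j\ge1$. Then $c-\operatorname{sign}(c)r_j$ lies in $[-1,1]$ and has a smaller denominator. So $c$ is a sum of at most $j+1$ terms $\pm r_i$ with $i\le j$, and the partial sums lie in $[-2,2]$. All additive constants of $P_n$ have denominators dividing $2^{3n+3}$. Hence each body expression can be computed by $O(n^2)$ moves, within range for the values occurring in $I_s$.

We form $P'_n$ as follows.

- In each rule of $P_n$, replace each body expression by the last sort of a sequence of moves computing it.
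- Replace the two facts by $(R(w),1)$, for a fresh sort $w$. Lead from $w$ to $z_0$ by halving eleven times and subtracting $\frac12$.
- Lead from $z_{2n}$ to a fresh sort $w'$ by adding $\frac12-\Delta$ and doubling eleven times. Put $q'=R(w')$.

Giving every unknown the value $10^4$ shows that $P'_n$ is satisfiable. At a level $t>\frac12$, the fact gives $w\ge4096(t-\frac14)$. The eleven halvings and doublings transmit truth values $\frac14+2^{-i}(t-\frac14)\in(0,t]$, so (R2) applies to them too. We obtain in turn $z_0\ge2t-1$, then $z_{2n}\ge2t-1+\Delta$ as in Proposition 2, and then $w'\ge4096(t-\frac14)$. Thus $\|q'\|_{P'_n}\ge\frac12$.

Finally, read every move as an equation. This expresses each fresh unknown as an increasing affine function of one unknown of $P_n$. Substitute these expressions throughout a derivation from $P'_n$. Substitution preserves both kinds of entailment, and increases neither the number of anchors nor the number of pieces. Moves become tautologies $(p\to p,1)$, the other clauses become clauses of $P_n$, and $q'$ becomes $q$. The second fact of $P_n$ adds at most three pieces to the cost, and Theorem 1 applies. □

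## 5 A MATCHING UPPER BOUND

The auxiliary fuzzy sets in the upper bound summarize short chains of rules. One local step then joins about $k$ of these summaries. The bound concerns cost only, and we do not claim the same bound on the number of lines.

**Theorem 3 (Upper bound)** *Let $P$ be a satisfiable program of $m\ge1$ clauses with at most two premises each. Suppose that its variables and the goal $q$ are trapezoids, and let $k\ge8$. If $P\models(q,\alpha)$, then $(q,\alpha)$ has a $k$-local derivation from $P$ of cost $O(m\,2^{16m/(k-7)})$.*

*Proof:* **Preparation.** A 1-local axiom identifies each trapezoid with the conjunction of its ramps. By free steps we may split heads and goals. So we may assume that the goal and all variables are ramps $p=\langle\lambda_p(x)\rangle$. There are now at most $2m$ clauses, each involving at most four body variables and three sorts.

For each $\gamma$ among the weights and $\alpha$, we need a formula $\kappa_\gamma$ of constant value $1-\gamma$. On the sort of $q$, take three piecewise linear variables and three disjoint bounded intervals. Let each variable attain 0 and 1 inside its own interval and equal $1-\gamma$ outside it. Their median, written with $\wedge$ and $\vee$, is such a formula, and it costs $O(1)$. For a clause $(\varphi,\gamma)$ of the program, and for the goal, $(\varphi,\gamma)$ and $(\varphi\vee\kappa_\gamma,1)$ follow from each other by 4-local steps.

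**Auxiliary ramps.** A *link* consists of a body variable $p$ and the head $p'$ of a clause. It carries the inequality $\lambda_p\le\lambda_{p'}$. The links between distinct sorts form a multigraph whose degrees sum to at most $16m$.

A *chain* is a walk $x_0,\dots,x_j$ in this multigraph such that each inner unknown has coefficients of opposite signs in its two adjacent inequalities. Its *load* is the sum of the degrees of its inner sorts. Eliminating the inner unknowns by positive combinations gives the *chain inequality*. It has the form
$$\lambda_p(x_0)\le\lambda(x_j)\qquad\text{or}\qquad\lambda_p(x_0)\ge\lambda(x_j),\tag{6}$$
where $p$ is the variable of the first link at $x_0$, and $\lambda$ is affine and non-constant.

Put $L=\lceil16m/(k-7)\rceil$, and add the ramp $\langle\lambda(x_j)\rangle$ for every chain of load at most $L$. Number the links at each sort from 1. Such a chain is determined by its oriented first link and a sequence of positive integers with sum at most $L$. There are $2^L$ such sequences. So we add at most $16m\,2^L$ ramps, and no other variables will be used.

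**Axioms.** Let $X$ be a set of at most $k$ sorts which includes the sort of $q$. Let $F_X$ consist of $\bar0$, the $\kappa_\gamma$, and the formulas $p$, $\neg p$ and $p\to p'$ for our variables with sorts in $X$. Write down, as local axioms, all contextually valid $(\Phi\to\Psi,1)$ where $\Phi$ is a conjunction and $\Psi$ a disjunction of distinct members of $F_X$.

It suffices to show that G proves $q\vee\kappa_\alpha$ from these axioms and the formulas $\varphi\vee\kappa_\gamma$ of the program. Suppose it does not. By strong completeness, some free interpretation $J$ gives them all value 1, while $J(q)<1$ and $J(\kappa_\alpha)<1$.

Given $X$, let $\Phi$ be the conjunction of the members of $F_X$ with $J$-value 1, and $\Psi$ the disjunction of the others. Then $J(\Phi\to\Psi)<1$, so this formula is not an axiom. Hence some contextual $I$ has $I(\Phi)>I(\Psi)$. With $t=I(\Phi)>0$ we get
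$$I(\psi)\ge t\iff J(\psi)=1\qquad(\psi\in F_X).\tag{7}$$
Call such a pair $(I,t)$ a *realization of $X$*.

**A linear system.** For each clause $(\varphi,\gamma)$ with head $p'$, at least one row of the following table applies. Select one.

| Condition | Inequality |
|---|---|
| $J(\kappa_\gamma)=1$ | $t\le1-\gamma$ |
| $J(p')=1$ | $t\le\lambda_{p'}$ |
| $J(p)=0$ for a body variable $p$ | $\lambda_p\le0$ |
| $0<J(p)\le J(p')<1$ for a body variable $p$ | $\lambda_p\le\lambda_{p'}$ |

Add $\lambda_q<t$, $1-\alpha<t$ and $t\le1$, and call the resulting system $\Sigma$. A solution would verify $P$ but not $(q,\alpha)$. By Proposition 1, $\Sigma$ is infeasible. On the other hand, by (7), a realization of $X$ satisfies every inequality of $\Sigma$ whose sorts lie in $X$.

We claim that a realization also satisfies the inequality of any chain of selected links, of load at most $L$, whose two ends lie in $X$. Let $p$ and $r=\langle\lambda(x_j)\rangle$ be as in (6). Since $0<J(p)<1$, every such realization has $0<I(p)<t$. Applying (7) to $p\to r$ and $r\to p$ shows that $I$ and $J$ order $p$ and $r$ alike. Since $0<I(p)<1$, this is also the order of $\lambda_p(x_0)$ and $\lambda(x_j)$. So the truth of (6) does not depend on the realization or on $X$.

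The claim now follows by induction on $j$. For $j=1$ the inequality belongs to $\Sigma$. For $j>1$, take a realization of $x_0,x_{j-1},x_j$ and the sort of $q$. It satisfies the inequalities of the shorter chain and of the last link, and therefore satisfies (6).

**Reduction to $k$ sorts.** Let $\Sigma_0$ be a minimal infeasible subsystem of $\Sigma$, with $v$ unknowns, counting $t$ if it occurs. Helly's theorem gives $|\Sigma_0|\le v+1$. By minimality, each unknown occurs with both signs, and hence at least twice. Each inequality has at most two unknowns. So all terms on the left of
$$\sum_{\text{unknowns}}(\text{occurrences}-2)+\sum_{\text{inequalities}}(2-\text{number of unknowns})=2|\Sigma_0|-2v\le2$$
are non-negative.

Mark the following sorts:

- the sort of $q$;
- those occurring more than twice, or belonging to an inequality with fewer than two unknowns (at most two sorts);
- those sharing an inequality with $t$ (at most four sorts).

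Every unmarked sort of $\Sigma_0$ occurs in exactly two links, with opposite signs. If these links form an unmarked cycle, then by minimality the cycle is all of $\Sigma_0$, and we mark one of its sorts. In either case at most seven sorts are marked. The links of $\Sigma_0$ between distinct sorts split into chains with marked ends and disjoint unmarked interiors.

Traverse each chain, and mark a sort whenever including it would make the load since the last mark exceed $L$. Each new mark uses up more than $L$ of the total degree, so there are at most $16m/L\le k-7$ new marks. Now at most $k$ sorts are marked, and every chain between consecutive marks has load at most $L$.

Eliminate the unmarked unknowns. Each has exactly one lower and one upper bound, so the system stays infeasible. What remains consists of chain inequalities and members of $\Sigma$ on the marked sorts. A realization of the marked sorts satisfies all of them, a contradiction. □

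**Corollary 1** *Let $S(m,k)$ be the worst-case least cost of a $k$-local derivation of $(q,\|q\|_P)$, over the programs and goals of Theorem 3 with at most $m$ clauses. Uniformly for $m,k\ge8$,*
$$\log S(m,k)=\Theta(m/k+\log m).$$
*In particular, $S(m,k)$ is polynomial in $m$ iff $k=\Omega(m/\log m)$.*

*Proof:* The upper bound is Theorem 3. For the lower bound, apply Theorem 1 with $n=\lfloor(m-1)/7\rfloor$, and note that a program of $m$ facts on distinct variables already gives cost at least $m$. □

## 6 RELATED WORK

The language, both semantics and the rules SU, IN and UN are due to [Alsinet and Godo, 2000]. That paper announces completeness for well-formed satisfiable programs, and observes that emulating unification by non-logical axioms is not enough. The proof procedure of [Alsinet and Godo, 2001] works under modularity and context constraints, and the logic was later used for defeasible argumentation in [Alsinet et al., 2008]. We know of no published lower bound on derivations in this logic. Theorem 1 shows that, even for satisfiable non-recursive programs, local rules cannot replace such constraints at subexponential cost.

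The closest lower bounds we know concern satisfiability modulo theories. The diamond formulas of difference logic [Strichman et al., 2002] require exponentially many theory lemmas when only the atoms of the input are available. A general criterion for such bounds is given in [Hadarean et al., 2015], and a survey in [Monniaux, 2016]. Our chain of optional increments is related to these formulas. However, the standard diamonds become easy once new atoms are allowed, whereas Theorem 1 bounds the new atoms themselves. Moreover, our programs contain no disjunctions, so all their choices have to be driven by the single level $t$ through increasing fuzzy sets.

Repeated folding of an interval is a classical source of exponentially many linear pieces; see [Telgarsky, 2016]. It is used in [Li et al., 2026] to encode Boolean assignments in one real input. The sorts $c_j$ carry out such a folding monotonically, by storing $s+u_i$ and $s-u_i$. The idea of a defect that can always be moved away from the part under inspection goes back at least to [Cai et al., 1992]. The elimination along chains in Theorem 3 follows the loop-residue method of [Shostak, 1981] for inequalities in two unknowns.

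Finally, our bounds concern derivations whose lines are consequences of the program and whose fuzzy sets each describe one magnitude. They do not cover systems that introduce fuzzy relations on several magnitudes, or that define new sorts such as the difference of two old ones.

## References

T. Alsinet and L. Godo (2000). A complete calculus for possibilistic logic programming with fuzzy propositional variables. *Proc. UAI 2000*. arXiv version, January 2013.

T. Alsinet and L. Godo (2001). A proof procedure for possibilistic logic programming with fuzzy constants. *Proc. ECSQARU 2001*.

T. Alsinet, C. Chesñevar, L. Godo, S. Sandri and G. Simari (2008). Formalizing argumentative reasoning in a possibilistic logic programming setting with fuzzy unification. *International Journal of Approximate Reasoning* 48.

J.-Y. Cai, M. Fürer and N. Immerman (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.

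L. Hadarean, A. Horn and T. King (2015). A concurrency problem with exponential DPLL(T) proofs. arXiv:1506.01602.

P. Hájek (1998). *Metamathematics of Fuzzy Logic*. Kluwer.

X. Li, K. Liu and K. You (2026). APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862.

D. Monniaux (2016). A survey of satisfiability modulo theory. arXiv:1606.04786.

R. Shostak (1981). Deciding linear inequalities by computing loop residues. *Journal of the ACM* 28.

O. Strichman, S. Seshia and R. Bryant (2002). Deciding separation formulas with SAT. *Proc. CAV 2002*.

M. Telgarsky (2016). Benefits of depth in neural networks. *Proc. COLT 2016*.
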